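# Variable clustering with bounded or binary data: minimax-optimal recovery and a product of logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $G$-block covariance model defines clusters of variables through second moments alone, but its minimax thresholds have been computed for Gaussian vectors. We ask what they become when one only knows that each variable is bounded, as is the case for votes. For $K$ clusters of $m$ variables with separation $\tau\le 1/m$, exact recovery from Gaussian data takes of order $(\log m+\log K)/(m\tau^2)$ observations. We show that for bounded data the sum turns into a product: the minimax sample size is of order $\log m\,\log K/(m\tau^2)$, even for binary variables. If each variable is only known to be sub-Gaussian, it is of order $\log^2m\,\log K/(m\tau^2)$. We also determine both sample sizes at larger separations. One exhaustive procedure attains them. It allows arbitrary cluster sizes above $m$, and needs neither the number of clusters nor an estimate of the noise variances.

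## 1. Introduction

Variable clustering seeks a partition of the coordinates of $X=(X_1,\dots,X_p)$ into homogeneous groups, given $n$ independent observations. Bunea, Giraud, Luo, Royer and Verzelen [1] gave this task an identifiable target through the $G$-block covariance model, and found the separation needed for exact recovery when $X$ is Gaussian. Later work has treated matrix-valued data [11] and, for the related Gaussian mixtures, sharp constants [7] and computational barriers [9].

The model only requires the fluctuations of different variables to be uncorrelated. They may otherwise be dependent. To cover data such as votes, [1] also analyzes its PECOK algorithm under the sole assumption that each $X_a$ is bounded, without a matching lower bound. One might expect the Gaussian threshold to persist there: bounded variables have light tails, and it does persist in the two-block Ising model [2]. We show that it does not, and find the threshold that replaces it.

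### 1.1. The $G$-block covariance model

Let $G^*$ be a partition of $[p]$ into at least two groups, with membership matrix $A$. Let $k(a)$ be the group of $a$. The vector $X$ is centered, with covariance
$$\Sigma=AC^*A^\top+\Gamma,\qquad C^*\text{ symmetric},\quad \Gamma\text{ diagonal}.\tag{1.1}$$
Separation is measured by
$$\Delta(C^*)=\min_{k(a)\ne k(b)}D_{ab},\qquad D_{ab}=C^*_{k(a)k(a)}+C^*_{k(b)k(b)}-2C^*_{k(a)k(b)}.$$
When there are no singletons and $\Delta(C^*)>0$, the matrix $\Sigma$ determines $G^*$ [1, Corollary 2.3].

### 1.2. Our contribution

Suppose that there are $K=p/m$ groups of size $m$, that $\Delta(C^*)\ge\tau$, and that $|\Gamma|_\infty\le\gamma$. For Gaussian data, the minimax sample size has order
$$\log p\,\Big(\frac{\gamma}{m\tau^2}+\frac1\tau\Big)\tag{1.2}$$
by [1, Theorem 3.2]. For $|X_a|\le1$, the guarantee of [1, Theorem 5.4] requires $K$ times as many observations. We prove that for $\tau\le\gamma\le1$ the correct order is
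$$N(m,\tau,\gamma)=\frac{\log m\;\log(p/m)}{\tau\log(1+m\tau/\gamma)}+\frac{\log p}{\tau}.\tag{1.3}$$
When each coordinate is sub-Gaussian, with no assumption on linear combinations, it is
$$N'(m,\tau)=\log(m\wedge\tau^{-1})\,N(m,\tau,1).\tag{1.4}$$

Table 1 shows these sample sizes for weakly separated clusters.

| Assumption on $X$ | Minimax sample size | Source |
|---|---|---|
| Gaussian vector | $(\log m+\log K)/(m\tau^2)$ | [1] |
| Bounded or binary coordinates | $\log m\,\log K/(m\tau^2)$ | Theorems 2.1 and 3.2 |
| Sub-Gaussian coordinates | $\log^2 m\,\log K/(m\tau^2)$ | Theorems 2.1 and 3.2 |

*Table 1. Sample size for exact recovery when $\tau\le1/m$ and $\gamma\asymp1$.*

The work has three parts.

**(1) Minimax lower bounds.** We construct binary distributions whose clusters are harder to find than Gaussian ones, for every estimator. The construction adapts the use of subspaces of $\mathbb F_2^d$ by Błasiok, Lopatto, Luh, Marcinek and Rao [4] in compressed sensing.

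**(2) An optimal procedure.** The DUEL procedure compares partitions in pairs and attains (1.3) and (1.4). For groups of equal, known size, balanced $K$-means attains them too.

**(3) A deviation bound at every accuracy.** We control the empirical variances of all averages of $s$ bounded variables. The proof builds on the entropic descent of Burstein, Iosevich and Krause [6]. Section 4.1 explains what has to be added to it.

### 1.3. Organization of the paper

Section 2 gives the lower bounds, Section 3 the procedure and its guarantees, and Section 4 a discussion. The proofs are in Appendices A–C.

### 1.4. Notation

Throughout, $2\le m\le p/2$, and $\mathcal G_m$ is the set of partitions of $[p]$ whose groups have size at least $m$. We write $\widehat\Sigma=n^{-1}\sum_iX^{(i)}X^{(i)\top}$. The norms $|\cdot|_1$ and $|\cdot|_\infty$ are entrywise, and $\langle\cdot,\cdot\rangle$ is the Euclidean or Frobenius product. The letters $c,c_1,c_2$ and the symbols $\lesssim,\asymp$ refer to positive numerical constants.

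Since $\log(1+\lambda x)\ge\lambda\log(1+x)$ for $0\le\lambda\le1$, changing $\tau$ or $\gamma$ by a constant factor changes $N$ by at most a constant factor. Since $\log m\log(p/m)\ge\frac13\log p$, the quantity (1.2) is at most $3N$.

### 1.5. Distributional assumptions

Consider centered laws satisfying (1.1), with $G^*\in\mathcal G_m$ and $\Delta(C^*)\ge\tau$. We use two classes of such laws.

**Bounded coordinates.** The class $\mathcal B(m,\tau,\gamma)$ requires $\max_a|X_a|\le1$ and $|\Gamma|_\infty\le\gamma$. Up to scaling, this is Assumption 1-bis of [1].

**Sub-Gaussian coordinates.** The class $\mathcal S(m,\tau)$ requires $\max_a\mathbb E e^{X_a^2}\le2$.

## 2. Minimax thresholds for perfect recovery

We begin with what no method can achieve.

**Theorem 2.1.** *There is $c_1>0$ such that the following holds for $p=mK$, with integers $m,K\ge2$.*

*(i) If $0<\tau\le\gamma\le1$ and $n\le c_1N(m,\tau,\gamma)$, then*
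$$\inf_{\widehat G}\ \sup_{P\in\mathcal B(m,\tau,\gamma)}P(\widehat G\ne G^*)\ge1/7 .$$

*(ii) If $0<\tau\le1/2$ and $n\le c_1N'(m,\tau)$, the same bound holds over $\mathcal S(m,\tau)$.*

*Both bounds hold already for laws with $K$ groups of size $m$, and in (i) for laws on $\{-1,1\}^p$.*

The proof is in Appendix A. In the main construction, the clusters are the cosets of a hidden subspace. The logarithm of the number of candidates is of order $\log m\log K$, while one observation carries information at most $\tau\log(1+m\tau/\gamma)$ about the entire partition.

When $K$ is a power of two, the covariance in that construction has the same form as in the balanced Ising block model, and it is known up to a permutation. The extra difficulty thus comes from dependence that the covariance does not record.

## 3. Pairwise comparison of partitions: DUEL

### 3.1. The DUEL procedure

For $G\in\mathcal G_m$, let $G(a)$ be the group containing $a$. Define
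$$(B_G)_{ab}=\frac{\mathbf 1\{b\in G(a),\ b\ne a\}}{|G(a)|-1},\qquad d(G,G')=\sum_{a=1}^p\frac{|G(a)\setminus G'(a)|}{|G(a)|-1}.$$
The matrix $B_G$ is symmetric, with unit row sums and zero diagonal. Hence
$$\langle B_{G^*}-B_G,\Sigma\rangle=\tfrac12\langle B_G,D\rangle\ \ge\ \tfrac{\tau}2\,d(G,G^*).\tag{3.1}$$
Deleting the diagonal, as in [12], has removed $\Gamma$. However, the criterion $\langle B_G,\Sigma\rangle$ does not penalize the splitting of a true group, which is measured by $d(G^*,G)$. We therefore transfer half of the margin in (3.1) to this second kind of error.

> **The DUEL algorithm**
>
> - Input: $\widehat\Sigma$, $m$ and $\tau$.
> - For $G,G'\in\mathcal G_m$, compute
> $$T(G,G')=\langle B_G-B_{G'},\widehat\Sigma\rangle+\tfrac\tau4\big[d(G,G')-d(G',G)\big].$$
> - Output: the partition $\widehat G$ with $T(\widehat G,G)>0$ for all $G\ne\widehat G$, or an arbitrary partition if there is none.

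As $T$ is antisymmetric, there is at most one winner. Estimation by pairwise tests goes back to Le Cam and Birgé; see [3].

### 3.2. Perfect cluster recovery with DUEL at the minimax threshold

Let $\Pi$ be the orthogonal projector onto the vectors that are constant on each group of $G^*$. Put $u_a=\Pi e_a$ and
$$\mathcal H_t=\{h\in\mathbb R^p:\ |h|_\infty\le1,\ |h|_1\le t\}.$$
Call a symmetric matrix $W$ *$\varepsilon$-small* if, with $V=(I-\Pi)W(I-\Pi)$,
$$|(u_a-u_b)^\top W(u_a-u_b)|\vee|(e_a-u_a)^\top W(u_a-u_b)|\le\varepsilon D_{ab}\quad\text{whenever }k(a)\ne k(b),\tag{3.2}$$
$$|h^\top Vh|\le\varepsilon\tau mt\quad\text{for all }h\in\mathcal H_t,\ t=1,\dots,m.\tag{3.3}$$

**Proposition 3.1.** *Assume (1.1), $G^*\in\mathcal G_m$ and $\Delta(C^*)\ge\tau>0$. If $\widehat\Sigma-\Sigma$ is $\frac1{50}$-small, then $T(G^*,G)>0$ for every other $G\in\mathcal G_m$.*

This deterministic statement leads to the converse of Theorem 2.1.

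**Theorem 3.2.** *There is $c_2>0$ such that DUEL returns $G^*$ with probability at least $1-1/p$ in each of the following cases:*

*(i) $P\in\mathcal B(m,\tau,\gamma)$, with $\tau,\gamma>0$, and $n\ge c_2N(m,\tau,\gamma)$;*

*(ii) $P\in\mathcal S(m,\tau)$, with $0<\tau\le1/2$, and $n\ge c_2N'(m,\tau)$.*

Both results are proved in Appendix B. The matrix $C^*$ need not be positive semidefinite.

**Remark 1.** On partitions whose groups all have size $m$, the function $d$ is symmetric and $\langle B_G,\widehat\Sigma\rangle$ is a decreasing affine function of the $K$-means criterion. If $G^*$ is such a partition, Theorem 3.2 therefore also holds for exact $K$-means restricted to these partitions.

**Remark 2.** Take $\gamma=1$ and $p=mK$. Solving $n=N$ for $\tau$ gives the minimax separation for bounded variables,
$$\tau^*\asymp\frac{\log m\,\log K}{n\log\big(1+\sqrt{m\log m\log K/n}\,\big)}+\frac{\log p}n,$$
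as long as the right side is at most 1. For $m=K=\sqrt p$, it exceeds the Gaussian threshold by a factor of order $\sqrt{\log p}$ when $n\ge m\log^2p$. When $n\asymp m\log p$, the factor is of order $\log p/\log\log p$.

### 3.3. Empirical variances of averages

Condition (3.3) rests on the following bound, proved in Appendix C. Let $2\le s\le q$. For $S\subset[q]$ of size $s$, write $f_S(y)=s^{-1}\sum_{a\in S}y_a$. Set
$$\kappa=\log(eq/s),\qquad\Lambda=\kappa\log(2s).$$

**Proposition 3.3.** *Let $Y^1,\dots,Y^n$ be independent copies of $Y\in[-1,1]^q$. Assume that $\mathbb EY_a^2\le\gamma$ for all $a$, and $\mathbb Ef_S(Y)^2\le\sigma^2:=\gamma/s$ for all $S$. Then, for every $\delta>0$,*
$$\mathcal E_n:=\mathbb E\max_S\Big|\sum_{i=1}^n\big(f_S(Y^i)^2-\mathbb Ef_S(Y)^2\big)\Big|\ \lesssim\ n\delta+\frac{\Lambda}{\log(1+\delta/\sigma^2)}+\log q .$$

We will use the elementary inequalities
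$$\log q\le2\Lambda,\qquad\sigma\sqrt{n\Lambda}\le n\delta+\frac{\Lambda}{\log(1+\delta/\sigma^2)}.\tag{3.4}$$

## 4. Discussion

### 4.1. Comparison with restricted isometry

When $Y$ is a random row of a Hadamard matrix, Proposition 3.3 is a restricted isometry estimate with distortion $\varepsilon=\delta/\sigma^2$. After [13] and [10], the optimal logarithmic factors at fixed distortion were obtained in [6], with a dependence $\varepsilon^{-5}$ up to a logarithm. An improvement of $\varepsilon^{-5}$ to $\varepsilon^{-2}\log(2/\varepsilon)$ is announced there. The idea behind Lemma C.1, one entropy budget shared by all scales, is due to [6].

In clustering, the distortion is of order $m\tau/\gamma$ and may be very small or very large. Matching Theorem 2.1 requires the exact dependence on it in both directions, for general laws and arbitrarily small variances.

The lower bound in [4] finds a subspace indicator in the kernel of a subsampled Hadamard matrix. Here the subspace is planted in the distribution, which gives a bound for all clustering methods.

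### 4.2. Computation

DUEL is an exhaustive search, and we make no claim about polynomial-time methods. A computational gap is expected for large $K$ already with Gaussian data [1, 9].

## Appendix A. Proof of Theorem 2.1

We use Fano's inequality in the following form. Suppose that $R\ge2$ laws have distinct partitions and satisfy $n\,\mathrm{KL}(P_j\|P_0)\le\frac14\log R$ for some $P_0$. Then every estimator fails with probability at least $1/7$ under one of them. Indeed, success probability $6/7$ would force mutual information at least $\frac67\log R-0.411>\frac14\log R$.

It suffices to treat the two terms of $N$, or of $N'$, separately.

For (ii), set $\mu=m\wedge\tau^{-1}$. If $\mu<16$, then (ii) follows from (i) for $\mathcal B(m,2\tau,1)$, after dividing $X$ by $\sqrt2$. So assume $\mu\ge16$ in (ii). Define an amplitude $M$ by $M=1$ in (i) and $M^2=\frac12\log\mu$ in (ii).

### A.1. A family of partitions

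Let $d_2=\lfloor\log_2K\rfloor$. Set aside $K-2^{d_2}$ fixed groups. Each consists of $m$ copies of its own independent uniform sign, divided by $\sqrt2$ in case (ii). These groups are separated by at least $\tau$ from all others and contribute nothing to the divergences. Index the remaining variables by $(i,y)\in[m]\times\mathbb F_2^{d_2}$.

Choose $d_1\ge1$ and a map $x:[m]\to\mathbb F_2^{d_1}$ whose range contains more than half of the space. For a linear map $L:\mathbb F_2^{d_1}\to\mathbb F_2^{d_2}$, let $G_L$ be the partition into level sets of $(i,y)\mapsto y+Lx(i)$. Its groups have size $m$.

If $G_L=G_{L'}$, then $L+L'$ is constant on the range of $x$, so $L=L'$. We thus have $2^{d_1d_2}$ distinct partitions.

Consider the vector
$$\chi_{i,y}=\zeta\,(-1)^{\alpha\cdot x(i)+\beta\cdot y},$$
where the sign $\zeta$ and the vector $\beta$ are independent and uniform. There are two ways of choosing $\alpha$.

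- In a *signal draw*, $\alpha=L^\top\beta$. The covariance of $\chi$ is $AA^\top$, with $A$ the membership matrix of $G_L$.
- In a *noise draw*, $\alpha$ is independent and uniform. Two coordinates have covariance 1 if they share the same $(x(i),y)$, and 0 otherwise.

Under $P_L$, the vector $X$ equals $M\chi$ from a signal draw with probability $\theta$, and $M\chi$ from a noise draw with probability $\pi$. Otherwise it follows a law that does not depend on $L$. Let $P_0$ be obtained by replacing signal draws by noise draws.

Given that one of these two draws occurs, $\alpha+L^\top\beta$ is independent of $(\zeta,\beta)$. Its law is $(1-\omega)\mathrm{Unif}+\omega\delta_0$, where $\omega=\theta/(\theta+\pi)$. If $g$ is its density relative to $\mathrm{Unif}$, Jensen's inequality bounds its divergence by
$$(1-\omega)\,\mathbb E_{\rm Unif}\log g+\omega\log g(0)\le\omega\log(1+2^{d_1}\omega).$$
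By data processing,
$$\mathrm{KL}(P_L\|P_0)\le\theta\log(1+2^{d_1}\theta/\pi).\tag{A.1}$$

### A.2. The first term in case (i)

Take $d_1=\lceil\log_2m\rceil$, an injective $x$, $\theta=\tau/2$ and $\pi=\gamma/2$. With the remaining probability, let $X=\zeta\mathbf 1$. Then $X$ is binary and centered, with covariance
$$\theta AA^\top+(1-\theta-\pi)\mathbf 1\mathbf 1^\top+\pi I .$$
So $P_L\in\mathcal B(m,\tau,\gamma)$. The bound (A.1) is at most $\tau\log(1+m\tau/\gamma)$, and $d_1d_2\gtrsim\log m\log K$. Fano's inequality gives the first term of $N$.

### A.3. The first term in case (ii)

Take $d_1=\lceil\log_2(m/\sqrt\mu)\rceil\ge\frac12\log_2m$, and let $x$ be onto, with fibers of size at most $2\sqrt\mu$. Put
$$\theta=\frac{\tau}{2M^2},\qquad\pi=\frac1{16M^2\sqrt\mu}.$$
Call a level set of $(i,y)\mapsto(x(i),y)$ a *cell*. Noise draws contribute covariance $\pi M^2\mathbf 1\mathbf 1^\top$ on each cell, which we cancel as follows.

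With probability $1/2$, draw independent uniform signs $\eta_a$. On each cell of size $r$, set $X_a=\sqrt{2\pi M^2r}\,(\eta_a-\bar\eta)$, where $\bar\eta$ is the cell average. These coordinates are bounded by 1, and contribute covariance $\pi M^2(rI-\mathbf 1\mathbf 1^\top)$ on the cell. With the remaining probability, let $X=0$.

The covariance is now $\frac\tau2AA^\top$ plus a diagonal matrix. Moreover,
$$\mathbb Ee^{X_a^2}\le\frac{1+e}2+(\theta+\pi)\sqrt\mu\le\frac{1+e}2+\frac{3}{16\log4}<2 .$$
So $P_L\in\mathcal S(m,\tau)$. The bound (A.1) is at most $\tau\log(1+16m\tau)/\log\mu$. Fano's inequality gives the first term of $N'$.

### A.4. The second term

As in the Gaussian argument of [1], fix a partition into $K$ groups of size $m$, and exchange variable 1 with a variable outside its group. This gives $p-m\ge\sqrt p$ distinct partitions.

For each of them, with probability $\theta=\tau/M^2$, set $X_a=MZ_{k(a)}\eta_a$. Here the $Z_k$ are uniform signs, the $\eta_a$ are signs of mean $2^{-1/2}$, and all are independent. Otherwise set $X=\zeta\mathbf 1$ in (i), and $X=0$ in (ii).

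The covariance is $\frac\tau2(AA^\top+I)$ plus a multiple of $\mathbf 1\mathbf 1^\top$. In (ii), $\mathbb Ee^{X_a^2}\le1+\theta\sqrt\mu\le2$. So these laws belong to the required classes.

Let $P_0$ correspond to the initial partition. Given $Z$ and the type of draw, an exchange affects at most two independent coordinates, each with divergence below $3/2$. The divergence from $P_0$ is therefore at most $3\tau/M^2$. Fano's inequality gives the term $M^2\log p/\tau$. ∎

## Appendix B. Proofs for Section 3.2

We use two standard inequalities [5], for i.i.d. variables $U_i$ and $z>0$.

**Bernstein.** If $\mathbb E[U^2e^{|U|/4}]\le v$, then $|\sum_{i\le n}(U_i-\mathbb EU)|\lesssim\sqrt{nvz}+z$ with probability at least $1-2e^{-z}$.

**Talagrand.** Let $Z=\max_f|\sum_{i\le n}(f(U_i)-\mathbb Ef(U))|$, over finitely many $[0,1]$-valued functions of variance at most $\sigma^2$. Then $Z\lesssim\mathbb EZ+\sigma\sqrt{nz}+z$ with probability at least $1-e^{-z}$.

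### B.1. Proof of Proposition 3.1

Write $W=\widehat\Sigma-\Sigma$, $B=B_G$, $B^*=B_{G^*}$, $d=d(G,G^*)$, $d^*=d(G^*,G)$ and $\varepsilon=1/50$.

Decompose $e_a=u_a+(e_a-u_a)$. Both $B$ and $B^*$ have unit row sums, and $u_a=u_b$ on the support of $B^*$. Hence
$$\begin{aligned}\langle B-B^*,W\rangle={}&-\tfrac12\sum_{a,b}B_{ab}(u_a-u_b)^\top W(u_a-u_b)\\&-2\sum_{a,b}B_{ab}(e_a-u_a)^\top W(u_a-u_b)+\langle B-B^*,V\rangle .\end{aligned}$$
By (3.2), the first two terms total at most $\frac52\varepsilon\langle B,D\rangle$ in absolute value.

With $h_S=(I-\Pi)\mathbf 1_S$, the last term equals
$$\sum_{S\in G}\frac{h_S^\top Vh_S}{|S|-1}-\sum_aV_{aa}\Big(\frac1{|G(a)|-1}-\frac1{|G^*(a)|-1}\Big).\tag{B.1}$$
We have $|h_S|_\infty\le1$ and
$$|h_S|_1=2\sum_{a\in S}\frac{|G^*(a)\setminus S|}{|G^*(a)|}.$$
Thus $\sum_S|h_S|_1\le2d^*$, and either $h_S=0$ or $1\le|h_S|_1\le2|S|$.

If $1\le|h_S|_1\le m$, apply (3.3) with $t=\lceil|h_S|_1\rceil$. If $|h_S|_1>m$, apply it to $mh_S/|h_S|_1$. In both cases $|h_S^\top Vh_S|\le2\varepsilon\tau|S|\,|h_S|_1$. The first sum in (B.1) is therefore at most $8\varepsilon\tau d^*$ in absolute value.

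In the second sum, $|V_{aa}|\le\varepsilon\tau m$ by (3.3). The absolute values of the brackets add up to at most
$$\sum_a\frac{|G(a)\setminus G^*(a)|+|G^*(a)\setminus G(a)|}{(|G(a)|-1)(|G^*(a)|-1)}\le\frac{d+d^*}{m-1}.$$
So this sum is at most $2\varepsilon\tau(d+d^*)$ in absolute value. Combining these bounds with (3.1),
$$T(G^*,G)\ge\big(\tfrac14-\tfrac92\varepsilon\big)\tau d+\big(\tfrac14-10\varepsilon\big)\tau d^* .$$
This is positive when $G\ne G^*$. ∎

### B.2. Smallness of the sampling error

The next lemma does not assume (1.1), so that it applies to clipped variables.

**Lemma B.1.** *Fix $G^*\in\mathcal G_m$, and numbers $D_{ab}\ge\tau$ for $k(a)\ne k(b)$. Let $X\in[-1,1]^p$ satisfy*
$$\mathbb E\langle u_a-u_b,X\rangle^2\le2D_{ab}+\frac\gamma m,\qquad\mathbb E\langle(I-\Pi)h,X\rangle^2\le\gamma t\quad(h\in\mathcal H_t,\ t\in[m]).\tag{B.2}$$
*If $n\ge cN(m,\tau,\gamma)$, with $c$ large enough, then $W=\widehat\Sigma-\mathbb EXX^\top$ is $\frac1{100}$-small with probability at least $1-1/(2p)$.*

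*Proof.* Take $z=5\log p$. Each quantity in (3.2) is a centered empirical mean of a variable bounded by 4, with second moment at most $4(2D_{ab}+\gamma/m)$. By Bernstein's inequality, outside an event of probability $4p^{-3}$, each is
$$\lesssim\sqrt{(D_{ab}+\gamma/m)\log p/n}+\log p/n .$$
Since $3N$ dominates (1.2), this proves (3.2).

For (3.3), fix $t\in[m]$. Set $\xi=(I-\Pi)X/2$ and $Y=(\xi,-\xi,\xi,-\xi)$, with $q=4p$ and $s=2t$. Every $f_S(Y)$ equals $\langle h,\xi\rangle/t$ for some $h\in\mathcal H_t$. By (B.2), Proposition 3.3 applies, with $\sigma^2=\gamma/(2t)$ and $\Lambda_t=\log(2ep/t)\log(4t)$.

Let $Z_t$ be the maximum in that proposition. Choose $\delta=\lambda\tau m/(2t)$, with $0<\lambda\le1$. By Talagrand's inequality and (3.4), with probability at least $1-p^{-5}$,
$$Z_t\lesssim\frac{n\lambda\tau m}{t}+\frac{\Lambda_t}{\lambda\log(1+m\tau/\gamma)}+\log p .$$

The vertices of $\mathcal H_t$ have $t$ entries $\pm1$ and all other entries zero. For two vertices $h,h'$, both variables $\langle(h\pm h')/2,\xi\rangle/t$ are of the form $f_S(Y)$. A bilinear form is maximized at vertices, so polarization gives
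$$\sup_{h\in\mathcal H_t}|h^\top Vh|\le\frac{8t^2Z_t}n\lesssim\tau mt\Big(\lambda+\frac{N}{\lambda n}\Big).$$
Here we used $t\Lambda_t\le m\Lambda_m\lesssim m\log m\log(p/m)$. Choose $\lambda$ small and then $c$ large. As $p\ge4$, the total failure probability is at most $4p^{-3}+p^{-4}\le1/(2p)$. ∎

### B.3. Proof of Theorem 3.2

Under (1.1), for $h\in\mathcal H_t$,
$$\mathbb E\langle u_a-u_b,X\rangle^2\le D_{ab}+2|\Gamma|_\infty/m,\qquad\mathbb E\langle(I-\Pi)h,X\rangle^2\le|\Gamma|_\infty t .\tag{B.3}$$
Part (i) follows from Lemma B.1, with $2\gamma$ in place of $\gamma$, and Proposition 3.1.

For (ii), note that $|\Gamma|_\infty\le2|\Sigma|_\infty\le2$. We first prove recovery when $n\ge c\log m\cdot N(m,\tau,1)$.

Let $M^2=2\log m$, and let $X'$ be $X$ with each coordinate clipped to $[-M,M]$. Since $\mathbb P(|X_a|>M)\le2m^{-2}$, Cauchy–Schwarz gives $\mathbb E(X_a-X_a')^2\lesssim1/m$. Hence, for every $w$,
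$$\mathbb E\langle w,X'\rangle^2\le2\,\mathbb E\langle w,X\rangle^2+c|w|_1^2/m .$$
By (B.3), $X'/M$ satisfies (B.2) with parameters $D/M^2$, $\tau/M^2$ and $c/M^2$. Also $N(m,\tau/M^2,c/M^2)\asymp M^2N(m,\tau,1)$. So the sampling error of $X'X'^\top$ is $\frac1{100}$-small with probability at least $1-1/(2p)$.

The remainder $U=X_aX_b-X_a'X_b'$ vanishes outside an event of probability $4m^{-2}$. It satisfies $\mathbb Ee^{|U|}\le2$, because $|U|\le(X_a^2+X_b^2)/2$. By Cauchy–Schwarz, $\mathbb E[U^2e^{|U|/4}]\lesssim1/m$. Thus, with probability at least $1-1/(2p)$, every entry of its sampling error is
$$\lesssim\sqrt{\log p/(nm)}+\log p/n,$$
and hence at most $\tau/400$. Such a matrix is $\frac1{100}$-small. Adding the two errors, Proposition 3.1 applies.

Finally, let $m_0=\lceil\tau^{-2}\rceil\le\tau^{-3}$. If $m\le m_0$, then $\log m\le3\log(m\wedge\tau^{-1})$ and we are done. If $m>m_0$, apply the preceding argument with $m_0$, noting that
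$$\log m_0\cdot N(m_0,\tau,1)\le12\log(1/\tau)\frac{\log p}\tau\le12N'(m,\tau).$$
Then $G^*$ beats every other partition in $\mathcal G_{m_0}\supset\mathcal G_m$. ∎

## Appendix C. Proof of Proposition 3.3

Put $J=\lceil\frac12\log_2s\rceil$ and $n_0=\lceil s^{10}\kappa\rceil$. There are at most $e^{s\kappa}$ sets $S$. We first describe the level sets of $f_S$ economically, following the idea of [6].

**Lemma C.1.** *Fix $y^1,\dots,y^n\in[-1,1]^q$, with $n\le n_0$. There are weights $\ell_j(I)\in[0,\infty]$, for $j\in[J]$ and $I\subset[n]$, with $\sum_{j,I}e^{-\ell_j(I)}\le1$ and the following property. For each $S$, one can split $[n]$ into $I_0,I_1,\dots,I_J$ so that*
$$|f_S(y^i)|\le3/\sqrt s\ \text{ on }I_0,\qquad2^{-j}\le|f_S(y^i)|\le6\cdot2^{-j}\ \text{ on }I_j\ \ (j\ge1),$$
*and $\sum_{j=1}^J4^{-j}\ell_j(I_j)\lesssim\Lambda$.*

*Proof.* Let $v=\mathbf 1_S/s$, and start from the uniform probability vector $w$ on $[q]$. Run stages $j=1,\dots,J$ without resetting $w$. In stage $j$, as long as some $y\in\{\pm y^i\}$ has $\langle v-w,y\rangle>2^{-j}$, multiply each $w_a$ by $\exp(2^{-j}y_a)$ and renormalize.

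By Hoeffding's lemma, an update changes $\mathrm{KL}(v\|w)$ by at most
$$-2^{-j}\langle v-w,y\rangle+4^{-j}/2\le-4^{-j}/2 .$$
The initial divergence is at most $\kappa$. So the numbers $\nu_j$ of updates satisfy $\sum_j4^{-j}\nu_j\le2\kappa$.

At the end of stage $j$, the current vector $w_j$ satisfies $|f_S(y^i)-\langle w_j,y^i\rangle|\le2^{-j}$ for all $i$. Put $i$ in $I_j$ for the first $j$ with $|\langle w_j,y^i\rangle|\ge2\cdot2^{-j}$, and in $I_0$ if there is no such $j$. This gives the stated bounds on $f_S$.

Record each stage by the $2n$ counts of how often each $\pm y^i$ was used. The first $j$ records determine $w_1,\dots,w_j$, and hence $I_j$. Give all counts independent geometric laws with ratio $\kappa/(2n+\kappa)$. A record with $\nu$ updates then has probability at least $\exp\{-\kappa-\nu\log(1+2n/\kappa)\}$.

Define $\ell_j(I)$ as $j$ minus the logarithm of the probability that random records produce $I_j=I$. Then $\sum_{j,I}e^{-\ell_j(I)}\le1$, and
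$$\ell_j(I_j)\lesssim j\kappa+\log(2s)\sum_{k\le j}\nu_k .$$
Multiply by $4^{-j}$ and sum over $j$. ∎

In Steps 1–3 we assume $\gamma\ge1/(4s)$, so that $\sigma\ge1/(2s)$. Step 4 removes this assumption.

**Step 1: a first bound for $n\le n_0$.** Condition on the sample, and set $R^2=\max_S\sum_if_S(y^i)^2$. Let $\eta_i$ be independent uniform signs.

For $g=\sum_{i\in I}\eta_iy^i$, convexity gives $\exp(\lambda\max_S|f_S(g)|)\le s^{-1}\sum_ae^{\lambda|g_a|}$. Optimizing over $\lambda>0$ yields $\mathbb E\max_S|f_S(g)|\le\sqrt{2|I|\kappa}$. Define
$$Z_j(I)=\max_S\Big|\sum_{i\in I}\eta_i\min\{f_S(y^i)^2,\,36\cdot4^{-j}\}\Big| .$$
The truncated square is $12\cdot2^{-j}$-Lipschitz. By the contraction principle, $\mathbb EZ_j(I)\lesssim2^{-j}\sqrt{|I|\kappa}$.

Apply the bounded differences inequality, with a union bound weighted by the $\ell_j$. With probability at least $1-e^{-z}$, for all $j$ and $I$,
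$$Z_j(I)\lesssim2^{-j}\sqrt{|I|}\,\sqrt{\kappa+4^{-j}(\ell_j(I)+z)} .$$
By Hoeffding's inequality and a union bound over $S$, with probability at least $1-2e^{-z}$, every $S$ also satisfies
$$\Big|\sum_{i\in I_0}\eta_if_S(y^i)^2\Big|\lesssim R\sqrt{\kappa+z}.$$

For each $S$ we have $\sum_{j\ge1}4^{-j}|I_j|\le R^2$. Since $J\kappa\lesssim\Lambda$, Cauchy–Schwarz and Lemma C.1 give
$$\max_S\Big|\sum_i\eta_if_S(y^i)^2\Big|\lesssim R\sqrt{\Lambda+z}.$$
Integrate in $z$ and symmetrize, as in [13]. Since $\mathbb ER^2\le\mathcal E_n+n\sigma^2$, we get $\mathcal E_n\lesssim\sqrt{\Lambda(\mathcal E_n+n\sigma^2)}$. Therefore
$$\mathcal E_n\lesssim\sigma\sqrt{n\Lambda}+\Lambda.\tag{C.1}$$

**Step 2: large samples.** Let $\zeta_i\in[-1,1]^d$, $d\ge2$, be i.i.d. and centered, with covariance $\Omega$. Let $\bar\zeta=n^{-1/2}\sum_i\zeta_i$, and let $g\sim\mathcal N(0,\Omega)$ be independent of them. We claim that
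$$\big|\mathbb E\max_k\bar\zeta_k-\mathbb E\max_kg_k\big|\lesssim(\log d)^{2/3}n^{-1/6}.\tag{C.2}$$

We recall the usual interpolation argument; see [8]. The function $\Phi(x)=\beta^{-1}\log\sum_ke^{\beta x_k}$ is within $\beta^{-1}\log d$ of the maximum. Its third derivatives have absolute sum at most $6\beta^2$. For $x_t=\sqrt t\,\bar\zeta+\sqrt{1-t}\,g$, Gaussian integration by parts gives
$$2\frac{\mathrm d}{\mathrm dt}\mathbb E\Phi(x_t)=\frac1{\sqrt{tn}}\sum_i\mathbb E\langle\nabla\Phi(x_t),\zeta_i\rangle-\mathbb E\langle\nabla^2\Phi(x_t),\Omega\rangle .$$
Expand around $x_t-\sqrt{t/n}\,\zeta_i$, which is independent of $\zeta_i$. The first-order terms vanish and the second-order terms cancel, leaving $O(\beta^2/\sqrt n)$. Taking $\beta^3=\sqrt n\log d$ proves (C.2).

Apply (C.2), at both $n$ and $n_0$, to the coordinates $\pm(f_S(Y)^2-\mathbb Ef_S(Y)^2)$. Here $\log d\le2s\kappa$. For $n>n_0$, this gives
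$$\frac{\mathcal E_n}{\sqrt n}\lesssim\frac{\mathcal E_{n_0}}{\sqrt{n_0}}+\frac{(s\kappa)^{2/3}}{n_0^{1/6}}\lesssim\sigma\sqrt\Lambda+\frac{\sqrt\kappa}s\lesssim\sigma\sqrt\Lambda .$$
So (C.1) holds for all $n$. With (3.4), it proves the proposition when $n\sigma^2\ge\Lambda$.

**Step 3: small samples.** Suppose $n\sigma^2<\Lambda$, and put $r=\lceil\Lambda/(n\sigma^2)\rceil\ge2$. Then $\Lambda\le rn\sigma^2\le2\Lambda$ and $rn\le8s^2\Lambda\le n_0$.

Draw $rn$ observations, and define $R$ from this larger sample. By (C.1), $\mathbb ER^2\lesssim\Lambda$. Divide the observations into $n$ blocks of size $r$, and select one uniformly from each block. The selected set $\mathcal I$ indexes an i.i.d. sample of size $n$.

Condition on the larger sample. For numbers $g_i\in[0,1]$, the inequality $r^{g_i}\le1+(r-1)g_i$ gives $\mathbb E\,r^{\sum_{i\in\mathcal I}g_i}\le\exp(\sum_{i\le rn}g_i)$. So, with probability at least $1-e^{-z}$,
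$$\log r\sum_{i\in\mathcal I}g_i\le\sum_{i\le rn}g_i+z .$$

Apply Lemma C.1 to the larger sample, and use the last inequality in two ways:

- for every $j$ and $I$, with $g=\mathbf 1_I$ and $z+\ell_j(I)$ in place of $z$;
- for every $S$, with $g_i=\frac s9f_S(y^i)^2\mathbf 1\{i\in I_0\}$ and $z+s\kappa$ in place of $z$.

With probability at least $1-2e^{-z}$, every $S$ then satisfies
$$\log r\sum_{i\in\mathcal I}f_S(y^i)^2\le36\sum_{j=1}^J4^{-j}\big(|I_j|+\ell_j(I_j)+z\big)+R^2+9(\kappa+z)\lesssim R^2+\Lambda+z .$$
Consequently $\mathcal E_n\lesssim n\sigma^2+\Lambda/\log r\lesssim\Lambda/\log r$.

If $\delta\ge r\sigma^2$, then $\Lambda\le n\delta$. Otherwise $\log(1+\delta/\sigma^2)\le2\log r$. The proposition follows in both cases.

**Step 4: small variances.** Suppose $\gamma<1/(4s)$. Put $r=\lfloor1/(2s\gamma)\rfloor$ and $\rho=r\gamma$, so that $\frac1{4s}\le\rho\le\frac1{2s}$.

If $n<r$, then $n\gamma\le1$, and Bernstein's inequality for the entries $Y_aY_b$ gives $\mathcal E_n\lesssim\log q$. Otherwise we may assume that $r$ divides $n$. Indeed, $\mathcal E_n$ is nondecreasing by Jensen's inequality, and rounding up at most doubles $n$.

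Merge each block of $r$ observations into $U=\sum_{i\le r}\eta_iY^i$, with independent uniform signs. Let $U'$ be $U$ with each coordinate clipped to $[-4,4]$. Then
$$\sum_{i\le r}Y^iY^{i\top}=\mathbb E_\eta[U'U'^\top]+Q,\qquad Q=\mathbb E_\eta[UU^\top-U'U'^\top].\tag{C.3}$$
Bennett's inequality gives $\mathbb P(|U_a|\ge x)\le2(e\rho/x)^x$. Hence
$$\mathbb E\big[U_a^8\mathbf 1\{|U_a|>4\}\big]\lesssim\rho^4.\tag{C.4}$$
We have $\mathbb EU_a'^2\le\rho$, and (C.4) gives $\mathbb Ef_S(U')^2\le2\rho/s+c\rho^4\lesssim\rho/s$.

Steps 1–3 therefore apply to $n/r$ copies of $U'/4$, with $(\gamma,\delta)$ replaced by $(cr\gamma,cr\delta)$ for some $c\ge1$. By Jensen's inequality, the first term of (C.3) contributes at most a constant times $n\delta+\Lambda/\log(1+\delta/\sigma^2)$ to $\mathcal E_n$.

For the second term, (C.4) gives $\mathbb EQ_{ab}^4\lesssim\rho^4$. Also
$$|Q_{ab}|\le\tfrac12\sum_{i\le r}\big((Y_a^i)^2+(Y_b^i)^2\big),$$
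so $\mathbb Ee^{|Q_{ab}|}\le e^{(e-1)\rho}\le2$. By Cauchy–Schwarz, $\mathbb E[Q_{ab}^2e^{|Q_{ab}|/4}]\lesssim\rho^2$. Bernstein's inequality, applied entrywise over the $n/r$ blocks, bounds the contribution of $Q$ by a constant times
$$\sqrt{(n/r)\rho^2\log q}+\log q\le\sigma\sqrt{n\log q}+\log q .$$
The inequalities (3.4) complete the proof. ∎

## References

[1] F. Bunea, C. Giraud, X. Luo, M. Royer and N. Verzelen. Model assisted variable clustering: minimax-optimal recovery and algorithms. *Ann. Statist.* 48 (2020). arXiv:1508.01939.

[2] Q. Berthet, P. Rigollet and P. Srivastava. Exact recovery in the Ising blockmodel. *Ann. Statist.* 47 (2019).

[3] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42 (2006).

[4] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. arXiv:1903.12135.

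[5] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[6] W. Burstein, A. Iosevich and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.

[7] X. Chen and Y. Yang. Cutoff for exact recovery of Gaussian mixture models. arXiv:2001.01194.

[8] V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41 (2013).

[9] B. Even, C. Giraud and N. Verzelen. Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

[10] I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. In *Geometric Aspects of Functional Analysis*, Springer, 2017.

[11] I. Lee, S. Deng and Y. Ning. Optimal variable clustering for high-dimensional matrix valued data. arXiv:2112.12909.

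[12] M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.* 50 (2022).

[13] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61 (2008).
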